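# How Many Clusters Are *d* Continuous Features Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dependence in a co-occurrence table can be summarized by a few real-valued features, as in sufficient dimensionality reduction, or by a clustering of the rows, as in the information bottleneck. We determine the worst-case rate of exchange between the two. Fix $d$, and let the table have $N$ columns. Whatever information $d$ features capture can be retained, up to $\epsilon$ nats, by about $N^{\lceil d/2\rceil}\epsilon^{-d/2}$ clusters. This holds at every accuracy, with no bound on the features and no assumption that the table fits a model. For odd $d$ the count is exact up to a constant factor, even if soft clusters are allowed. For even $d$ it is exact up to logarithmic factors, at least one of which is necessary. When the features are sufficient we also prove a bound that is free of the alphabet: $O(K^{\lceil d/2\rceil}\epsilon^{-d})$ clusters are enough, where $\log K$ is the mutual information of order infinity. Both exponents are optimal, and for even $d$ so is the whole bound. The proofs combine cuttings of hyperplane arrangements with a weighted form of the upper bound theorem for polytopes.

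**Keywords:** Feature Extraction, Information Bottleneck, Association Models, Divergence Covering, Convex Polytopes.

## 1. Introduction

A basic task in unsupervised learning is to replace a variable $X$ by a simpler one that remains informative about a second variable $Y$. The information bottleneck (Tishby et al., 1999) does so by clustering the values of $X$. Sufficient dimensionality reduction, or SDR (Globerson and Tishby, 2003), maps them into $\mathbb R^d$. Its authors argue that clusters are a poor description of data with a continuous underlying structure. Here we ask how poor they can be. If $d$ features capture a certain amount of information, how many clusters are needed to capture as much?

Two kinds of answer are available. For a fixed regular source, high-resolution quantization gives a loss of $\epsilon$ with order $\epsilon^{-d/2}$ clusters as $\epsilon\to0$ (Liu and Belkin, 2016). Both the constant and the onset of this regime depend on the source. For arbitrary tables with a fixed number $N$ of columns, the worst case has order $\epsilon^{-(N-1)/2}$ (Tal, 2017; Kartowsky and Tal, 2019), which makes no use of $d$.

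We give an answer that is uniform in the table, in $N$ and in $\epsilon$. A bottleneck needs

$$\lceil d/2\rceil\log N+\tfrac d2\log(1/\epsilon)$$

nats in the worst case. The remainder is bounded for odd $d$ and doubly logarithmic for even $d$. Thus two real numbers of unlimited range and precision are worth, to first order, one value of $Y$.

Section 2 formulates the problem. Section 3 states the results and reduces the first of them to a covering problem, which Section 4 solves. Section 5 constructs extremal tables. We end with two applications and a discussion of related work.

## 2. Problem Formulation

Let $p(x,y)$ be a distribution on finite sets, with positive marginals and $y\in\{1,\dots,N\}$. Logarithms are natural and $0<\epsilon\le1$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

For a feature map $\phi:X\to\mathbb R^d$, Globerson and Tishby (2003) define $I_M(\phi,p)$ as the least mutual information of a table that has the same marginals as $p$ and the same conditional means $\mathbb E[\phi(X)\mid Y=y]$. Maximum entropy duality (their Section 3; Della Pietra et al., 1997) gives

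$$I_M(\phi,p)=I(X;Y)-\inf_q D(p\|q),\tag{1}$$

where $D$ is the Kullback–Leibler divergence and the infimum is over the distributions

$$q(x,y)=\exp\big(\phi(x)\cdot\psi(y)+A(x)+B(y)\big).\tag{2}$$

These are the association models of Goodman (1985). If $p$ itself has the form (2), then $I_M(\phi,p)=I(X;Y)$.

A *soft clustering* is a variable $T$ that is conditionally independent of $Y$ given $X$. It is a *partition* if it is a function of $X$. We want

$$I(T;Y)\ge I_M(\phi,p)-\epsilon\tag{3}$$

with few clusters, or with a small bottleneck rate $I(X;T)$. The number of clusters is always at least $e^{I(X;T)}$.

To see where a ceiling comes from, think of each row as a loaded die with $N$ faces, and let $R$ be large. The weights $\exp(-R(y-i)^2)$ select any face $i$ using one feature. The weights $\exp(-R(y-i)^2(y-j)^2)$ select any two faces. They use three features, because the quartic term belongs to $B$ and the constant term to $A$. In the same way $2m-1$ features produce about $N^m$ well-separated rows. This is the neighborliness of cyclic polytopes (Gale, 1963). The main work is to show that no choice of features does substantially better, at any resolution.

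## 3. The Nature of the Solution

Put

$$L=\begin{cases}1&d\text{ odd},\\ 2+\log\min(N,1/\epsilon)&d\text{ even}.\end{cases}$$

**Theorem 1**

*(a) For every table with $N$ columns and every $\phi:X\to\mathbb R^d$, some partition into at most*

$$C\,N^{\lceil d/2\rceil}\epsilon^{-d/2}L^{d/2+2}\tag{4}$$

*clusters satisfies (3).*

*(b) For every $N\ge4d$ and every $\epsilon$, there is a table of the form (2), with at most $N$ columns, for which every soft clustering satisfying (3) has*

$$e^{I(X;T)}\ge c\,N^{\lceil d/2\rceil}\epsilon^{-d/2}L .$$

A large alphabet may carry only weak dependence. The second result replaces $N$ by

$$K(p)=\sum_y\max_x p(y|x).$$

Its logarithm is the mutual information of order infinity. It is at most $N$, and at most $\max_{x,y}p(x,y)/(p(x)p(y))$.

**Theorem 2**

*(a) If $p$ has the form (2) and $K(p)\le K$, some partition into at most $CK^{\lceil d/2\rceil}\epsilon^{-d}$ clusters satisfies (3).*

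*(b) For every $K\ge4d$ and every $\epsilon$, there is such a table for which every partition satisfying (3) has at least*

$$c\max\big\{K^{\lceil d/2\rceil}\epsilon^{-d/2},\;K^{\lfloor d/2\rfloor}\epsilon^{-d}\big\}$$

*clusters.*

So removing the alphabet from the bound exactly doubles the exponent of $1/\epsilon$.

We first express Theorem 1(a) geometrically. Given $\psi$ and $B$, write

$$\ell_y(\theta)=\theta\cdot\psi(y)+B(y),\qquad \Lambda(\theta)=\log\sum_ye^{\ell_y(\theta)},\qquad q_\theta(y)=e^{\ell_y(\theta)-\Lambda(\theta)} .$$

Then

$$D(q_\theta\|q_v)=\Lambda(v)-\Lambda(\theta)-\nabla\Lambda(\theta)\cdot(v-\theta).\tag{5}$$

**Proposition 3** *For every bounded $\Theta\subset\mathbb R^d$ there is a set $V\subset\mathbb R^d$, of size at most (4), such that $\min_{v\in V}D(q_\theta\|q_v)\le\epsilon$ for all $\theta\in\Theta$.*

This is proved in Section 4. The centers $q_v$ belong to the family, which allows us to treat data outside it. For any distribution $r$ on the columns, let $\mathrm{CE}(r,\theta)=-\sum_y r(y)\log q_\theta(y)$.

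**Proposition 4** *Given finitely many pairs $(r_x,\theta_x)$, there is a set $V$ of size at most (4) such that $\min_{v\in V}\mathrm{CE}(r_x,v)\le \mathrm{CE}(r_x,\theta_x)+\epsilon$ for every $x$.*

**Proof:** Let $r'_x=(1-\eta)r_x+\eta/N$. Since $r'_x$ is strictly positive, $\mathrm{CE}(r'_x,\cdot)$ has a minimizer $\hat\theta_x$, and $\nabla\Lambda(\hat\theta_x)$ is the mean of $\psi$ under $r'_x$. By (5),

$$\mathrm{CE}(r'_x,v)-\mathrm{CE}(r'_x,\hat\theta_x)=D(q_{\hat\theta_x}\|q_v).$$

Apply Proposition 3 to the points $\hat\theta_x$, with accuracy $\epsilon/2$. For each $x$, some $v\in V$ satisfies

$$(1-\eta)\,\mathrm{CE}(r_x,v)\le\mathrm{CE}(r'_x,v)\le\mathrm{CE}(r'_x,\theta_x)+\epsilon/2 .$$

The claim follows for small enough $\eta$. ■

**Proof of Theorem 1(a):** Choose $q$ within $\epsilon/2$ of the infimum in (1), and let $r_x=p(\cdot|x)$. The chain rule for $D$ gives

$$I_M(\phi,p)-\epsilon/2\le H(Y)-\sum_xp(x)\,\mathrm{CE}(r_x,\phi(x)).$$

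Apply Proposition 4 with $\theta_x=\phi(x)$ and accuracy $\epsilon/2$, and let $T(x)$ be the best center for $x$. Since $H(Y|T)\le\sum_xp(x)\,\mathrm{CE}(r_x,T(x))$, we obtain (3). ■

## 4. A Cutting Construction

We divide the parameter space into pieces on which $\Lambda$ is within one unit of an affine function. Each piece is then subdivided by random hyperplanes, and the vertices of the subdivision serve as centers.

### 4.1 Cuttings and the Alphabet-Free Bound

A hyperplane *crosses* a set if the set has points strictly on both sides of it. We use two published results on $n$ hyperplanes in general position in $\mathbb R^j$, for $1\le r\le n$. Their constants depend only on $j$.

- The space can be covered by $O(r^j)$ possibly unbounded simplices, each crossed by at most $n/r$ hyperplanes (Chazelle and Friedman, 1990).
- The set of points with at most $k$ hyperplanes above them can be covered by $O\big(r^{\lfloor j/2\rfloor}(1+kr/n)^{\lceil j/2\rceil}\big)$ such simplices (Matoušek, 1992).

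We need a continuous version. For each $y$, let $f_y$ be a bounded, continuous, nondecreasing function of an affine function $u_y$ on $\mathbb R^j$, where $j\le d+1$. Put

$$\Phi=\sum_yf_y,\qquad \operatorname{osc}(\Delta)=\sum_y\Big(\sup_\Delta f_y-\inf_\Delta f_y\Big).$$

A *cell* is a compact convex polytope with at most $C$ vertices.

**Proposition 5** *Let $\delta>0$.*

*(a) A bounded simplex $\Delta$ is a union of at most $C(1+\operatorname{osc}(\Delta)/\delta)^j$ cells of oscillation at most $\delta$.*

*(b) Suppose that each $u_y$ strictly decreases in the last coordinate, that $\inf f_y=0$, and that $W=\sum_y\sup f_y\ge\delta$. Then any bounded subset of $\{\Phi\le G\}$ is covered by at most $C(W/\delta)^{\lfloor j/2\rfloor}(1+G/\delta)^{\lceil j/2\rceil}$ cells of oscillation at most $\delta$.*

**Proof:** Fix a small $\zeta>0$. For each $y$ and each multiple of $\zeta$ interior to the range of $f_y$, choose a level hyperplane of $u_y$ on which $f_y$ takes that value. A convex set $\Delta$ is crossed by $\operatorname{osc}(\Delta)/\zeta+O(N)$ of these hyperplanes. In case (b) there are $W/\zeta+O(N)$ in all, and at most $\Phi/\zeta+O(N)$ lie above a given point. On a fixed bounded region these estimates survive a sufficiently small perturbation into general position.

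For (a), we may assume $\operatorname{osc}(\Delta)>\delta$. Apply the first result to the hyperplanes crossing $\Delta$, with $r=2\operatorname{osc}(\Delta)/\delta$, and intersect the simplices with $\Delta$. For (b), apply the second with $r=2W/\delta$, and intersect with a large bounded simplex. In both cases the oscillations are at most $\delta/2+O(N\zeta)$, which is below $\delta$ for small $\zeta$. ■

**Proof of Theorem 2(a):** Here $p(y|x)=q_{\phi(x)}(y)$. On $\mathbb R^{d+1}$ take

$$f_y(\theta,z)=\min\big\{e^{\ell_y(\theta)-z},\,2\max_xp(y|x)\big\}.$$

For $1\le t\le2$, let $P_{x,t}=(\phi(x),\Lambda(\phi(x))-\log t)$. At this point $f_y=t\,p(y|x)$ and $\Phi=t$. Proposition 5(b) covers all these points by $CK^{\lceil d/2\rceil}\epsilon^{-d-1}$ cells of oscillation at most $\epsilon$.

The values of $t$ occurring in one cell lie in an interval of length $\epsilon$. By averaging, there is a $t$ for which the points $P_{x,t}$ occupy at most $CK^{\lceil d/2\rceil}\epsilon^{-d}$ cells. Assign each row to a cell containing its point. Every cluster $X'$ then satisfies

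$$\sum_y\max_{x\in X'}p(y|x)\le1+\epsilon .\tag{6}$$

Normalizing this maximum gives a distribution $r$ with $p(y|x)\le(1+\epsilon)r(y)$ for all $x\in X'$. Hence $H(Y|T)\le H(Y|X)+\epsilon$. ■

### 4.2 A Weighted Upper Bound Theorem

To obtain $\epsilon^{-d/2}$ we must work with square roots of probabilities, which gives extra weight to rare outcomes. Fix $0<\alpha\le1/2$, to be chosen later. No constant below depends on $\alpha$. Put $\beta=1-\alpha$ and

$$g(a)=\int_0^a(t+\epsilon)^{-\beta}\,dt .$$

This function is increasing and concave, with $g(0)=0$, and

$$\tfrac12\le g(1)\le\tfrac1\alpha,\qquad g(a)\le a/\epsilon,\qquad g(\kappa a)\ge\kappa^\alpha g(a)\quad(\kappa\ge1).\tag{7}$$

Given affine functions $u_y$ and numbers $\mu_y>0$, let $S=\{(y,t):0<t\le\mu_y\}$, with Lebesgue measure $ds$ on each interval. We identify $s=(y,t)$ with the hyperplane $\{e^{u_y}=t\}$, and define

$$\omega(s)=(t+\epsilon)^{-1/2},\qquad F^\circ=\sum_y\min(e^{u_y},\mu_y).$$

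We will use the Mecke formula (Last and Penrose, 2017). It computes the expected sum over tuples of distinct points of a Poisson process by integrating, against the intensity, the expected summand when that tuple is added to the process.

**Proposition 6** *Let the $u_y$ be affine on $\mathbb R^j$, $1\le j\le d$, and suppose $\sum_yg(\mu_y)\le G$. Then*

$$\int e^{-F^\circ(v)/3}\prod_{i=1}^j\omega(s_i)\,ds_1\cdots ds_j\le C\,G^{j/(2\beta)},$$

*where the integral is over the tuples whose hyperplanes meet in a single point $v$.*

**Proof:** Let $\Pi_1,\dots,\Pi_j$ be independent Poisson processes on $S$ with intensity $ds/(3j)$. Let $Q$ be the polyhedron on which $e^{u_y}\le t$ for all their points $(y,t)$. A fixed point $v$ lies in $Q$ with probability $e^{-F^\circ(v)/3}$. By the Mecke formula, the integral equals

$$(3j)^j\;\mathbb E\sum\prod_i\omega(s_i),\tag{8}$$

where the sum is over the tuples in $\Pi_1\times\dots\times\Pi_j$ that meet in a single point $v\in Q$. Almost surely no $j+1$ of the hyperplanes have a common point, so $v$ determines its tuple.

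Fix a vector $\xi$ outside the span of every $j-1$ of the gradients $\nabla u_y$. For a tuple $s_i=(y_i,t_i)$ in (8), write $\xi=\sum_i\gamma_i\nabla u_{y_i}$. All $\gamma_i$ are nonzero. Call $J=\{i:\gamma_i<0\}$ the *type* of the tuple.

Every $\theta\in Q$ satisfies $\nabla u_{y_i}\cdot(\theta-v)\le0$ for all $i$. Therefore $v$ is the unique maximizer of $\xi\cdot\theta$ on the intersection of $Q$ with the hyperplanes indexed by $J$. Likewise it is the unique minimizer on the intersection of $Q$ with the remaining hyperplanes. So a tuple of type $J$ is determined by $(s_i)_{i\in J}$, and also by $(s_i)_{i\notin J}$. By Cauchy–Schwarz, the tuples of this type contribute at most

$$\Big(\sum\prod_{i\in J}\omega(s_i)^2\Big)^{1/2}\Big(\sum\prod_{i\notin J}\omega(s_i)^2\Big)^{1/2}\le\prod_{i=1}^j\Big(\sum_{s\in\Pi_i}\omega(s)^2\Big)^{1/2}.$$

The factors on the right are independent. Since $1\le2\beta\le2$, monotonicity of norms and Jensen's inequality give

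$$\mathbb E\Big(\sum_{\Pi_i}\omega^2\Big)^{1/2}\le\Big(\mathbb E\sum_{\Pi_i}\omega^{2\beta}\Big)^{1/(2\beta)}\le\Big(\sum_yg(\mu_y)\Big)^{1/(2\beta)} .$$

Summing over the $2^j$ types completes the proof. ■

### 4.3 Subdividing One Piece

**Proposition 7** *Let $\Omega$ be a bounded simplex of dimension at most $d$, let the $u_y$ be affine, and put $F=\sum_ye^{u_y}$ and $\mu_y=\min(4,\max_\Omega e^{u_y})$. Suppose that $\sum_yg(\mu_y)\le G$, where $G\ge1$. There is a set $V$ of at most $CG^{d/(2\beta)}\epsilon^{-d/2}$ points such that every $\theta\in\Omega$ with $F(\theta)\le1$ is a convex combination $\sum_{v\in V}\pi_vv$ with*

$$\sum_v\pi_vF(v)\le F(\theta)+4\epsilon .$$

**Proof:** We work in the affine hull of $\Omega$. The bound increases with $d$, so we may assume $\dim\Omega=d$. Give $S$ the finite measure $\lambda(ds)=\epsilon^{-1/2}\omega(s)\,ds$, which is at least $ds/\sqrt5$. For convex $\Delta\subset\Omega$, let $\lambda(\Delta)$ be the measure of the hyperplanes crossing $\Delta$. This is $\operatorname{osc}(\Delta)$ for the functions

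$$f_y=\int_0^{\min(e^{u_y},\,\mu_y)}\frac{dt}{\sqrt{\epsilon(t+\epsilon)}} .$$

*Cells with $\lambda(\Delta)\le1$ suffice.* Let $\theta$ lie in such a cell, with $F(\theta)\le1$, and write it as a convex combination of the vertices. Fix $y$, and let $[a,b]$ be the range of $e^{u_y}$ on $\Delta$. We have $b<4$, since otherwise all hyperplanes $(y,t)$ with $1<t<4$ would cross $\Delta$, and their measure is at least $3/\sqrt5>1$. Thus $b\le\mu_y$, and the contribution $\lambda_y$ of $y$ to $\lambda(\Delta)$ satisfies

$$b-a\le\lambda_y\sqrt{\epsilon(b+\epsilon)} .$$

The gap $J_y=\sum_v\pi_ve^{u_y(v)}-e^{u_y(\theta)}$ is at most $b-a$. By Taylor's formula it is also at most $\frac b2\log^2(b/a)$. Using the first bound when $a<b/2$ and the second otherwise, we get $J_y\le2(b-a)^2/b$.

If $b\ge\epsilon$, this gives $J_y\le4\epsilon\lambda_y^2$. If $b<\epsilon$, then $J_y\le b-a\le\sqrt2\,\epsilon\lambda_y$. Since $\sum_y\lambda_y\le1$, the gaps sum to at most $4\epsilon$.

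*Few such cells are needed.* Let $\Pi$ be a Poisson process on $S$ with intensity $2\lambda$. Its hyperplanes divide $\Omega$ into polytopes. Almost surely, each vertex of this subdivision lies on exactly $d$ hyperplanes, counting the facets of $\Omega$.

Let $\mathcal T(\Pi)$ be the bottom-vertex triangulation of the subdivision. It has one simplex $\operatorname{conv}(v_0,\dots,v_d)$ for each chain of faces $Q_0\subset\dots\subset Q_d$, with $\dim Q_i=i$, whose lexicographically least points $v_i$ are distinct. A given vertex serves as $v_0$ for at most $C$ simplices.

At most $d(d+1)$ hyperplanes of $\Pi$ pass through the vertices of a simplex $\Delta\in\mathcal T(\Pi)$. If these are kept and any others are deleted, $\Delta$ remains in the triangulation. Indeed, the enlarged face containing $Q_i$ agrees with $Q_i$ near $v_i$, so by convexity it has the same least point.

Split $\Pi$ by fair coins into independent processes $\Pi'$ and $\Pi''$, each of intensity $\lambda$. A simplex of $\mathcal T(\Pi)$ belongs to $\mathcal T(\Pi')$ with probability at least $2^{-d(d+1)}$, and it is never crossed by $\Pi''$. On the other hand, given $\Pi'$, a simplex $\Delta\in\mathcal T(\Pi')$ escapes being crossed by $\Pi''$ with probability $e^{-\lambda(\Delta)}$. Restricting both sums to simplices that meet $\{F\le1\}$, we obtain

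$$\mathbb E\sum_{\Delta\in\mathcal T(\Pi)}(1+\lambda(\Delta))^d\le C\,\mathbb E\sum_{\Delta\in\mathcal T(\Pi')}(1+\lambda(\Delta))^de^{-\lambda(\Delta)} .\tag{9}$$

Such a simplex has $\sqrt5\,\lambda(\Delta)\ge F^\circ(v_0)-1$. Since $\sqrt5<3$, its term on the right is at most $Ce^{-F^\circ(v_0)/3}$. So (9) is at most $C\,\mathbb E\sum_ve^{-F^\circ(v)/3}$, summed over the vertices formed by $\Pi'$.

A vertex in the relative interior of a $j$-dimensional face of $\Omega$ is cut out on that face by $j$ hyperplanes. Apply the Mecke formula and Proposition 6 on the affine hull of each face. This bounds (9) by

$$C\sum_{j=0}^d\epsilon^{-j/2}G^{j/(2\beta)}\le C\,\epsilon^{-d/2}G^{d/(2\beta)} .$$

Fix a realization of $\Pi$ for which the left-hand sum in (9) obeys this bound. Refine each of its simplices by Proposition 5(a) with $\delta=1$, and let $V$ consist of the vertices of the resulting cells. ■

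### 4.4 Choosing the Pieces

**Proof of Proposition 3:** Let $\sigma(\theta)=\sum_yg(q_\theta(y))$, which measures how widely $q_\theta$ is spread. By concavity and (7),

$$1/2\le\sigma(\theta)\le\min(N/\alpha,\,1/\epsilon).$$

We treat separately each nonempty set $\Theta_G=\{\theta\in\Theta:G\le\sigma(\theta)<2G\}$, for $G=\frac12,1,2,\dots$. Put $w=4g(1)$, and define on $\mathbb R^{d+1}$

$$f_y(\theta,z)=\min\{g(e^{\ell_y(\theta)-z}),\,w\}.$$

On the graph of $\Lambda$ we have $f_y\le w/4$ and $\Phi=\sigma$. Proposition 5(b), with $\delta=G/4$, covers the graph over $\Theta_G$ by at most $C(N/(\alpha G))^{\lceil d/2\rceil}$ cells. Discard those that miss this part of the graph. On each remaining cell $\Delta$,

$$\Phi\ge3G/4,\qquad\sum_y\sup_\Delta f_y\le9G/4 .\tag{10}$$

*Each cell is thin.* Suppose that $(\theta,z)$ and $(\theta,z+\tau)$ lie in $\Delta$, with $\tau\ge0$. A function $f_y$ that equals $w$ at the lower point oscillates by at least $3w/4$ on $\Delta$. Hence all such functions together contribute at most $G/3$ to $\Phi$. By (7), every other $f_y$ is multiplied by at most $e^{-\alpha\tau}$ on passing to the upper point. Therefore

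$$\tfrac34\le\tfrac13+\tfrac94e^{-\alpha\tau},$$

which forces $\tau<2/\alpha$.

It follows that $\Delta$ is disjoint from its vertical translate by $2/\alpha$. The two sets have the same projection, so a hyperplane strictly separating them is the graph of an affine function $\ell_*$. Thus $0<\ell_*(\theta)-z<2/\alpha$ on $\Delta$.

*Each slice satisfies the hypotheses of Proposition 7.* For integers $0\le k\le2/\alpha$, let

$$\Delta_k=\Delta\cap\{k\le\ell_*(\theta)-z\le k+1\}.$$

Project $\Delta_k$ to $\mathbb R^d$ and triangulate it into at most $C$ simplices $\Omega$. Put $u_y=\ell_y-\ell_*+k$. On $\Delta_k$ we have $u_y(\theta)\le\ell_y(\theta)-z$. Since $g(4)\le w$, (10) gives $\sum_yg(\mu_y)\le3G$ on each $\Omega$.

If $(\theta,\Lambda(\theta))\in\Delta_k$, then $F(\theta)=e^{\Lambda(\theta)-\ell_*(\theta)+k}$ lies in $[1/e,1]$. Take the convex combination supplied by Proposition 7. The function $\Lambda-\log F$ is affine, so (5) gives

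$$\sum_v\pi_vD(q_\theta\|q_v)=\sum_v\pi_v\log\frac{F(v)}{F(\theta)}\le\frac{\sum_v\pi_vF(v)-F(\theta)}{F(\theta)}\le4e\epsilon .$$

Some center therefore has divergence at most $4e\epsilon$.

*Counting the centers.* Their total number is at most

$$C\,\epsilon^{-d/2}\sum_G\frac1\alpha\Big(\frac N{\alpha G}\Big)^{\lceil d/2\rceil}G^{d/(2\beta)} .$$

For odd $d$, take $\alpha=1/(2d+1)$. The exponent of $G$ is then $-1/4$, and the series converges.

For even $d$, take $\alpha=1/L$. Then $G\le e^{2L}$, so there are at most $CL$ terms. The exponent of $G$ lies between $0$ and $d/L$, so each term is at most $CN^{d/2}L^{d/2+1}$.

Replacing $\epsilon$ by $\epsilon/(4e)$ changes only the constant. ■

## 5. Extremal Tables

### 5.1 A Lower Bound on the Bottleneck Rate

Call a finite set $\mathcal A$ of distributions *$n$-spread* if

$$\sum_{p\in\mathcal A}e^{-nD(p\|r)}\le C\quad\text{for every distribution }r.$$

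Let $X$ be uniform on such a set, with $Y$ drawn from the distribution that $X$ names. For any soft clustering,

$$I(X;Y)-I(T;Y)=\mathbb E\,D\big(p(\cdot|X)\,\|\,p(\cdot|T)\big).$$

Apply the inequality $H(\nu)-\mathbb E_\nu f\le\log\sum_x e^{-f(x)}$ to the law of $X$ given each value of $T$, with $f$ equal to $n$ times the divergence. If $T$ loses at most $\epsilon$, we get

$$I(X;T)\ge\log|\mathcal A|-n\epsilon-\log C .\tag{11}$$

To check that a set is spread we use the Hellinger distance $h(p,r)=\|\sqrt p-\sqrt r\|_2$, for which $h^2\le D$. If distributions $p_z$ are indexed by distinct points $z\in\mathbb Z^j$, with $j\le d$, then

$$n\,h^2(p_z,p_{z'})\ge c\,\|z-z'\|_\infty\ \text{ for all }z,z'\quad\Longrightarrow\quad\sum_ze^{-nh^2(p_z,r)}\le C\ \text{ for all }r.\tag{12}$$

Indeed, if $p_{z_0}$ is nearest to $r$, then $h(p_z,r)\ge h(p_z,p_{z_0})/2$, and the resulting lattice sum converges.

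**Proof of Theorem 1(b):** Put $m=\lceil d/2\rceil$, $N'=\lfloor N/m\rfloor\ge4$ and $n=\lceil2/\epsilon\rceil$. We use two kinds of block, each on $N'$ letters. Every grid below starts at the left endpoint of its interval.

*Pair blocks, with one feature.* For $i\le N'/2$, put mass $1-a$ on letter $2i-1$ and mass $a$ on letter $2i$. Let $a$ run over a grid of step $n^{-1/2}$ in $[\frac12,\frac34]$. This gives at least $cN\sqrt n$ rows. They are the limits, as $R\to\infty$, of the normalized weights $\exp(\theta y-Ry^2)$ with $\theta=R(4i-1)+\log\frac a{1-a}$.

Condition $r$ on the $i$th pair and apply (12). The rows on that pair contribute at most $C\,(r(2i-1)+r(2i))^n$. Summing over $i$ shows that the block is $n$-spread.

*Interval blocks, with two features.* Take an interval of letters $[i,j]$ whose length $k=j-i$ satisfies $2\le k\le\min(N'/2,n)$. Give it the weights $a^2,1,\dots,1,b^2$ and normalize. Let $a$ and $b$ run over a grid of step $\sqrt{k/n}$ in $[\frac12,\frac34]$. These rows are the limits of the normalized weights

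$$\exp(-\theta_1R^y-\theta_2R^{-y}),\tag{13}$$

with $\theta_1=-2R^{-j}\log b$ and $\theta_2=-2R^i\log a$. Each interval carries between $n/(16k)$ and $2n/k$ rows. Summing over positions and lengths gives at least $cNnL$ rows. This harmonic sum is the source of the logarithm.

We claim that the block is $3n$-spread. Fix $r$. A row whose support $U$ has $r(U)\le1/2$ satisfies

$$e^{-3nD(p\|r)}\le r(U)^{3n}\le2^{-n}r(U).$$

Each letter lies in the support of at most $3n^2$ rows, so these rows contribute at most $3n^22^{-n}\le C$.

The remaining intervals intersect pairwise. Two of them, $[i,j]$ and $[i',j']$, differ in $|i-i'|+|j-j'|$ letters, and every nonzero probability is at least $1/(8n)$. Choose on each interval the row nearest to $r$, and index it by $(i,j)$. Then (12) gives

$$\sum_U\ \max_{p\text{ on }U}e^{-nh^2(p,r)}\le C .\tag{14}$$

For two rows on the same interval, the identity $\sqrt{p(i)}=a\sqrt{p(i+1)}$ implies

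$$|a-a'|\sqrt{p(i+1)}\le2h(p,p').$$

Here $p(i+1)\ge1/(k+1)$, and the same estimate holds for $b$. So (12) applies to the grid and gives $\sum_{p\text{ on }U}e^{-nh^2(p,r)}\le C$. Together with (14), this bounds the sum of $e^{-2nh^2(p,r)}$ over the remaining rows and proves the claim.

*Mixing the blocks.* Take $m$ blocks on disjoint alphabets. If $d$ is odd, all are pair blocks. If $d$ is even, one is an interval block and the others are pair blocks. Let $\mathcal A$ consist of the mixtures $\sum_b\pi_bp_b$, with one row $p_b$ from each block. The weights $\pi_1,\dots,\pi_{m-1}$ run over a grid of step $n^{-1/2}$ in $[\frac1{2m},\frac1m]$. In both cases

$$|\mathcal A|\ge cN^mn^{d/2}L .$$

The vectors $\pi$ are $n$-spread by (12). Write an arbitrary $r$ blockwise as $\sum_b\rho_br_b$. Then

$$D\Big(\sum_b\pi_bp_b\,\Big\|\,r\Big)=D(\pi\|\rho)+\sum_b\pi_bD(p_b\|r_b).$$

Since every $\pi_b\ge1/(2m)$, the set $\mathcal A$ is $6mn$-spread.

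Extend the features of each block by zero, and add $m-1$ block indicators to set the mixing weights. This makes $d$ features in all. For finite $R$ we obtain rows in a single exponential family, converging to the rows of $\mathcal A$. The divergence is jointly lower semicontinuous and $r$ ranges over a compact set, so for large $R$ these rows are also $6mn$-spread, with twice the constant. Their table has the form (2), and (11) completes the proof. ■

### 5.2 Weak Dependence on a Large Alphabet

**Proof of Theorem 2(b):** The first term follows from Theorem 1(b) with $N=\lfloor K\rfloor$. It also accounts for the second term when $\epsilon>1/(20d)$.

Otherwise let $n=\lfloor1/(20d\epsilon)\rfloor$, and take $m=\lceil d/2\rceil$ blocks of $\lfloor K\rfloor n$ letters each. In every block choose an interval containing between $n+1$ and $2n$ letters. If $d$ is odd, require the interval in the last block to be an initial segment. Let a row be uniform on the union of the chosen intervals, and make all rows equally likely. There are at least $cK^{\lfloor d/2\rfloor}n^d$ rows, and

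$$K(p)\le\frac{m\lfloor K\rfloor n}{m(n+1)}<K .$$

Distinct rows satisfy $h^2\ge1/(2mn)\ge10\epsilon$.

With $\theta_1=R^{-j-1/2}$ and $\theta_2=R^{i-1/2}$, the weights (13) tend to the indicator of $[i,j]$. An initial segment needs only $\theta_1$. Thus, for large $R$, there is a table of the form (2) with $d$ features, with $K(p)\le K$, and with $h^2>8\epsilon$ between distinct rows.

If a partition loses at most $\epsilon$, then at least half of the rows are within divergence $2\epsilon$ of their cluster's mean. Two such rows in the same cluster would have $h^2\le8\epsilon$. So there are at least half as many clusters as rows. ■

## 6. Applications

### 6.1 Bounding SDR by the Bottleneck Curve

Let $\mathrm{IB}(R)$ be the largest value of $I(T;Y)$ subject to $I(X;T)\le R$. Theorem 1(a) with $\epsilon=1$ shows that, for every table,

$$\sup_{\phi:X\to\mathbb R^d}I_M(\phi,p)\le\mathrm{IB}\big(\lceil d/2\rceil\log N+C\big)+1 .$$

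Every upper bound on the bottleneck curve thus limits all continuous features as well.

For example, let $X=(X_1,\dots,X_m)$ be uniform on $\{1,\dots,n\}^m$, and let $Y=(b,X_b)$ for an independent uniform index $b$. Then $I(X;Y)=\log n$, and independence gives $I(T;Y)=\frac1m\sum_bI(T;X_b)\le I(T;X)/m$. Hence $d$ features capture at most

$$\frac{\lceil d/2\rceil}m\log n+C .$$

For even $d\le2m$ this is sharp up to the constant. Map each of $X_1,\dots,X_{d/2}$ to the vertices of a regular $n$-gon. A conditional mean equal to a vertex determines the corresponding coordinate, so $I_M\ge\frac d{2m}\log n$.

### 6.2 Finite Samples

For a set of parameters $\Theta$, let

$$S_n=\sum_{y_1,\dots,y_n}\ \sup_{\theta\in\Theta}\prod_{t=1}^nq_\theta(y_t).$$

Its logarithm is the minimax regret for predicting $n$ symbols under logarithmic loss (Shtarkov, 1987). For every family with $d$ features, every $\Theta$ and every $n\ge1$,

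$$S_n\le C\,N^{\lceil d/2\rceil}n^{d/2}L^{d/2+2}\qquad\text{and}\qquad S_n\le C\,S_1^{\lceil d/2\rceil}n^d,$$

where $L$ is evaluated at $\epsilon=1/n$.

To prove these, we may assume that $\Theta$ is finite, since there are finitely many sequences. For the first bound, apply Proposition 4 to their empirical distributions and best parameters. Each maximal likelihood is then within a factor $e$ of the likelihood at a center, so $S_n\le e|V|$. For the second, use the clusters of Theorem 2(a) with $K=S_1$. By (6), each contributes at most $(1+1/n)^n$.

The second inequality bounds the regret at every sample size in terms of the regret for a single symbol.

## 7. Discussion

### 7.1 Relations to Other Bounds

The closest work is on quantizers that preserve mutual information. Tal (2017) and Kartowsky and Tal (2019) determine the power law of the additive loss for a fixed alphabet, and Bhatt et al. (2021) study the fraction retained. Tang (2022) and Compton et al. (2026) bound divergence covers of the full simplex. In these bounds the exponent grows with the alphabet. Proposition 3 makes it depend on the dimension of the family alone, and keeps the centers inside the family.

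In the setting of Theorem 2, general packing bounds (Haussler, 1995) give $O((K/\epsilon)^{d+1})$ balls in total variation. Theorem 2 controls divergence, at least halves the exponent of $K$, and attains the optimal exponents.

For a fixed family on a compact parameter set, the limit $\epsilon\to0$ is governed by Fisher volume, as in the regret formula of Rissanen (1996). Through the formula of Edelman and Kostlan (1995), the work of Bürgisser et al. (2019) bounds that volume by $O(N^d)$. A volume estimate does not by itself give a cover at a prescribed accuracy. It ignores thin parts of the manifold, and distributions close in Fisher distance can have arbitrarily large divergence. In the setting of Theorem 2, even the exponent $d/2$ suggested by volume is wrong.

### 7.2 Sources of the Method

The exponent $\lceil d/2\rceil$ is that of McMullen's (1970) upper bound theorem in dimension $d+1$. Proposition 6 adds weights and random sampling to the extreme-point argument of Seidel (1995). The sampling and refinement in Proposition 7 follow Clarkson and Shor (1989) and Chazelle and Friedman (1990). The family (13) is a two-sided variant of the rapidly growing exponents used by Jindal et al. (2020) for random sparse polynomials.

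## 8. Conclusions and Further Research

We have measured how many clusters it takes to match $d$ continuous features. The order is exact in terms of the alphabet for odd $d$, and exact in terms of $K$ for even $d$. For every $d$, all the polynomial exponents are optimal.

Three questions remain open. For even $d$, the power of the logarithm in Theorem 1 lies between $1$ and $d/2+2$. For odd $d$, the two exponents in Theorem 2 are each optimal, but we have not shown that one table attains both. Finally, we have treated $d$ as fixed. Applying the bounds to high-dimensional embeddings would require knowing how the constants grow with $d$.
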